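\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title[Volterra equations with monotone singular kernels]{Volterra equations with monotone singular kernels and delays: the exponent $3/2$, UMD spaces and Hilbert spaces}
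\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the equation $\dot x=Ax+a*Ax+Lx_t+f$, where $A$ generates a $C_0$-semigroup on a Banach space $X$, $L$ is a Stieltjes delay operator, and $-a$ is a nonnegative, nonincreasing, possibly unbounded function in $L^p(\R_+)$, $1\le p<\infty$. We prove that it is governed by a semigroup on a product space in three cases: $p\ge 3/2$ and $X$ is arbitrary; $p>1$ and $X$ is a UMD space; $X$ is isomorphic to a Hilbert space. In these cases, delayed inputs and outputs lead to a regular linear system. On the Bochner spaces $X=L^q(\R,E)$, $1\le q<\infty$, the list is complete: in every other case the transport equation with memory is ill-posed for a residual set of kernels. The same results hold for the existence of resolvent families of second order equations with cosine generators. In particular, log-convexity of the relaxation function in Pr\"uss's subordination theorem cannot be weakened to convexity on $L^q(\R)$ when $q\ne2$.
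\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Materials with memory lead to evolution equations in which the past acts through the same unbounded operator as the present, see \cite{Daf}, \cite{Mil}, \cite{Pr93}. The kernels in these models have a sign and are monotone, but they are often unbounded at the origin.

Our main object is the problem
\begin{equation}\label{problem}
\begin{cases}
\dot x(t)=Ax(t)+\displaystyle\int_0^t a(t-s)Ax(s)\,ds+Lx_t+f(t),& t\ge0,\\
x(0)=x^0,\quad x_0=\varphi.
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on a complex Banach space $X$, the history is $x_t=x(t+\cdot)|_{[-r,0]}$, and $L\varphi=\int_{-r}^0d\mu(\theta)\varphi(\theta)$ with $\mu:[-r,0]\to\cL(X)$ of bounded variation. El Kadiri, Hadd and Bounit \cite{EHB} treated kernels $a\in W^{1,p}(\R_+)$, $1<p<\infty$. With no further assumption on $X$ or $A$, they proved that \eqref{problem} is governed by a $C_0$-semigroup on
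\[
\cX=X\times L^p(\R_+,X)\times L^p([-r,0],X),
\]
and that delayed inputs and outputs turn it into a regular linear system. Such kernels are bounded. We ask whether the derivative of $a$ can be traded for monotonicity. For $1\le p<\infty$, let $\cG_p$ be the closed cone of nonnegative nonincreasing functions in $L^p(\R_+)$, and consider
\begin{equation}\label{kernel}
a=a_0-g,\qquad a_0\in W^{1,p}(\R_+,\C),\quad g\in\cG_p.
\end{equation}
We ask the same question for the equation of linear viscoelasticity
\begin{equation}\label{second}
\ddot x(t)=\mathbb Ax(t)+\int_0^ta(t-s)\mathbb Ax(s)\,ds,\qquad x(0)=x^0,\quad \dot x(0)=0,
\end{equation}
where $\mathbb A$ generates a cosine function on $X$. For $a=-g$, monotonicity of $g$ means that the relaxation function $1-\int_0^tg$ is convex.

Three methods are available for equations that are not parabolic. Perturbation arguments work in every Banach space, but they need $a$ to be of bounded variation near $0$, see \cite{DS} and \cite[Section 1]{Pr93}. Energy methods allow singular monotone kernels, but they need a Hilbert space and a dissipative or selfadjoint operator, see \cite{CH}, \cite[Section 1]{Pr93} and the recent work \cite{GS}. Subordination allows singular kernels in every Banach space, but it needs a certain symbol to be a Bernstein function, see \cite[Section 4]{Pr93} and, for recent developments, \cite{KL}. In this way Pr\"uss \cite{Pr87}, \cite{Pr93} solved \eqref{second} for every cosine generator when the relaxation function is positive, nonincreasing and \emph{log-convex}. To our knowledge, the case of a merely convex relaxation function and a general generator has not been settled.

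The answer turns out to depend on $p$ and on the geometry of $X$. We say that $(X,p)$ satisfies \textbf{(H)} if one of the following holds:
\begin{itemize}
\item[\textbf{(H1)}] $p\ge 3/2$;
\item[\textbf{(H2)}] $p>1$ and $X$ is a UMD space;
\item[\textbf{(H3)}] $X$ is isomorphic to a Hilbert space.
\end{itemize}
Under (H), for every kernel \eqref{kernel} and every generator, we prove that \eqref{problem} is well-posed in $\cX$ and that \eqref{second} has a resolvent family (Theorems \ref{thm-res} and \ref{thm-wp}). The case $g=0$ gives back the semigroup of \cite{EHB}.

We also prove a converse (Theorem \ref{thm-main}). Let $X=L^q(\R,E)$, where $1\le q<\infty$ and $E\neq\{0\}$ is a Banach space. Then
\[
\eqref{problem}\text{ is well-posed for all $A$, all $L$ and all }-a\in\cG_p
\quad\Longleftrightarrow\quad\text{(H)},
\]
and likewise for \eqref{second}. If (H) fails, then the transport equation and the string equation with memory are ill-posed for a residual set of $g\in\cG_p$. So the exact range is $p\ge3/2$ on $L^1(\R)$, it is $p>1$ on $L^q(\R)$ for $1<q<\infty$, $q\ne2$, and it is $p\ge 1$ on $L^2(\R)$. Moreover, well-posedness on $L^2(\R,E)$ characterizes the UMD spaces $E$ when $1<p<3/2$, and the Hilbertian ones when $p=1$. A converse needs some restriction on $X$, because on $\ell^\infty$ all generators are bounded \cite{Lotz}.

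The proofs start from the symbol $\la/(1-\hat g(\la))$. Its linearizations in $\hat g$ are Bernstein functions, and the remainder is quadratic. A square root cancellation for Poisson processes, of the kind used in Chernoff's $\sqrt n$ lemma \cite{Che}, makes the remainder a perturbation of Miyadera--Voigt type when $g\in L^{3/2}$. For $p>1$ we linearize at a different point on each doubly exponential block of frequencies. The blocks are then summed by transference, as in \cite{Haa}, and by a variant of Bourgain's translation lemma \cite{Bou86}. The Hilbert space case adapts the argument of Gomilko \cite{Gom} and Shi and Feng \cite{SF}, together with the composition operator method for Volterra systems (see e.g.\ \cite{Chen}). For the converse we show that step kernels make the solution operator imitate an arbitrary martingale transform. The use of widely separated frequencies for this purpose goes back to \cite{Bou83}.

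Finally, we add delays in the input and the output, and show under (H) that the resulting system is regular in the Salamon--Weiss sense (Theorem \ref{thm-reg}).

Section \ref{sec:2} collects the known results that we use. Resolvent families are constructed in Section \ref{sec:3}, and the state delay is added in Section \ref{sec:4}. Section \ref{sec:5} contains the converse, and Section \ref{sec:6} deals with inputs and outputs.

\medskip
\noindent\textbf{Notation}\\
We write $\hat f$ for the Laplace transform, $*$ for convolution, and $R(z,A)=(z-A)^{-1}$. Monotone functions are taken right-continuous. The circle $\T=\R/2\pi\Z$ carries its normalized measure. The symbol $\lesssim$ denotes an inequality up to a constant which may depend on the fixed data (such as $X,T,g,p$), but not on the running variables.

\section{Some background on resolvent families and UMD spaces}\label{sec:2}

\begin{defi}
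Let $A$ be closed and densely defined, and let $b\in L^1_{loc}(\R_+)$. A resolvent family for $(b,A)$ is a strongly continuous family $(R(t))_{t\ge0}\subset\cL(X)$ which commutes with $A$ and satisfies $R(t)x=x+(b*RAx)(t)$ for $x\in D(A)$, $t\ge0$.
\end{defi}

If it exists, then for $x^0\in X$ and $f\in L^1_{loc}(\R_+,X)$ the equation $x=x^0+A(b*x)+1*f$ has exactly one continuous solution, namely
\begin{equation}\label{voc0}
x=R(\cdot)x^0+R*f,
\end{equation}
see \cite[Proposition 1.2]{Pr93}. Problem \eqref{problem} with $L=0$ corresponds to $b=1+1*a$, and \eqref{second} corresponds to $b=t+t*a$.

For $\omega\ge0$, let $\cM_\omega$ be the Banach algebra of Laplace transforms of complex measures $m$ on $[0,\infty)$ with $\|\hat m\|_{\cM_\omega}=\int e^{-\omega t}|m|(dt)<\infty$. Let $\cE_\omega$ be the Banach space of holomorphic functions $G:\{\re\la>\omega\}\to\cL(X)$ with
\[
\|G\|_{\cE_\omega}=\sup_{\la>\omega,\ n\ge0}\frac{(\la-\omega)^{n+1}}{n!}\|G^{(n)}(\la)\|<\infty.
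\]
By Widder's theorem, $\|G\|_{\cE_\omega}\le M$ if and only if each $\langle G(\cdot)x,x^*\rangle$ is the Laplace transform of a function bounded by $Me^{\omega t}\|x\|\|x^*\|$. This and the Leibniz rule give, for $\omega'>\omega$,
\begin{equation}\label{module}
\|mG\|_{\cE_\omega}\le\|m\|_{\cM_\omega}\|G\|_{\cE_\omega},\qquad
\|G_1G_2\|_{\cE_{\omega'}}\le\frac{\|G_1\|_{\cE_\omega}\|G_2\|_{\cE_{\omega'}}}{\omega'-\omega}.
\end{equation}
We put $\cM=\bigcup_\omega\cM_\omega$ and $\cE=\bigcup_\omega\cE_\omega$, identifying functions which agree on a right half-plane. We use the following generation theorem, see \cite{DI} and \cite[Theorem 1.3]{Pr93}.

\begin{theorem}\label{thm-gen}
Let $b$ be absolutely Laplace transformable. If $\la^{-1}(I-\hat b(\la)A)^{-1}$ exists on a right half-plane, with $\hat b\ne 0$ there, and belongs to $\cE$, then $(b,A)$ has an exponentially bounded resolvent family.
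\end{theorem}

\begin{lem}\label{lem-pert}
Let $\Phi_1,\Phi_2$ be scalar holomorphic functions on a right half-plane with $\Phi_1-\Phi_2\in\cM$. If $R(\Phi_1,A)\in\cE$, then $R(\Phi_2,A)\in\cE$.
\end{lem}
\begin{proof}
By \eqref{module}, the Neumann series $\sum_{n\ge0}(\Phi_1-\Phi_2)^nR(\Phi_1,A)^{n+1}$ converges in $\cE_{\omega'}$ for large $\omega'$.
\end{proof}

A Banach space $X$ is UMD if martingale differences are unconditional in $L^q(\Omega,X)$ for some, equivalently all, $q\in(1,\infty)$. We need the following facts.
\begin{itemize}
\item[\textbf{(F1)}] If $X$ is UMD and $|m(\xi)|+|\xi m'(\xi)|\le1$ on $\R\setminus\{0\}$, then $m$ is a Fourier multiplier on $L^2(\R,X)$, with a bound depending only on $X$ \cite[Chapter 5]{HNVW}.
\item[\textbf{(F2)}] Let $X$ be UMD, and let $(d_j)$, $(e_j)$ be finite martingale difference sequences in $L^2(\Omega,X)$ for a filtration $(\mathcal F_j)$. If $d_j$ and $e_j$ have the same conditional distribution given $\mathcal F_{j-1}$ for all $j$, then $\|\sum e_j\|_2\le C_X\|\sum d_j\|_2$ (Hitczenko, McConnell; see \cite[Section 4.4]{HNVW}).
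\item[\textbf{(F3)}] It suffices to test the UMD property on Paley--Walsh martingales. If $E$ is UMD, so is $L^q(\R,E)$ for $1<q<\infty$ \cite[Section 4.2]{HNVW}.
\item[\textbf{(F4)}] A Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space \cite{Kwa}.
\item[\textbf{(F5)}] If $\mathbb A$ generates a cosine function on $X$, there is a Banach space $V\subset X$ such that $\left(\begin{smallmatrix}0&I\\ \mathbb A&0\end{smallmatrix}\right)$ generates a $C_0$-group on $V\times X$. If $X$ is UMD, then $V$ is isomorphic to $X$ (Kisy\'nski, Fattorini; see \cite[Sections 3.14 and 3.16]{ABHN}).
\item[\textbf{(F6)}] If $\Phi$ is holomorphic and $\re\Phi(\la)\ge c\re\la$ on $\{\re\la>0\}$, with $c>0$, then composition with $\Phi$ has norm at most $c^{-1/2}$ on the Hardy space $H^2$ of this half-plane \cite{EJ}. By taking coordinates, the same holds for functions with values in a Hilbert space.
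\end{itemize}

\section{Resolvent families for the equations without delay}\label{sec:3}

This section is devoted to the following result.

\begin{theorem}\label{thm-res}
Assume that $(X,p)$ satisfies {\rm(H)} and that $a$ is of the form \eqref{kernel}.
\begin{itemize}
\item[{\rm(i)}] If $A$ generates a $C_0$-semigroup on $X$, then $(1+1*a,A)$ has an exponentially bounded resolvent family.
\item[{\rm(ii)}] If $\mathbb A$ generates a cosine function on $X$, then $(t+t*a,\mathbb A)$ has an exponentially bounded resolvent family.
\end{itemize}
\end{theorem}

We treat both parts together. Let $\beta\in\{1,\frac12\}$ and
\[
F(z)=(1-z)^{-\beta},\qquad \Phi(\la)=\la F(-\hat a(\la)),\qquad H(\la)=\frac{\Phi(\la)}{\la}R(\Phi(\la),A).
\]
Since $\|\hat a\|_{\cM_\omega}\to0$ as $\omega\to\infty$, the function $\Phi/\la$ is invertible in $\cM$. So $H\in\cE$ is equivalent to
\begin{equation}\label{goal}
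R(\Phi,A)\in\cE .
\end{equation}
It suffices to prove \eqref{goal} for all semigroup generators under (H). For $\beta=1$, Theorem \ref{thm-gen} then gives (i). For $\beta=\frac12$, take for $A$ the matrix in (F5), and note that $(V\times X,p)$ satisfies (H). The lower right entry of $H$ is $\la^{-1}\Phi^2R(\Phi^2,\mathbb A)$, and $\Phi^{-2}$ is the transform of $t+t*a$. This gives (ii).

We make two reductions. First, $R(\Phi,A)=R(\Phi-w,A-w)$, so by Lemma \ref{lem-pert} we may replace $A$ by $A-w$. Second, if two kernels differ by $a_1$ with $\la\hat a_1\in\cM$, then their symbols $\Phi$ differ by an element of $\cM$. This follows from
\[
F(z_1)-F(z_2)=(z_1-z_2)\int_0^1F'\big(sz_1+(1-s)z_2\big)\,ds,
\]
and it applies to $a_1=a_0-\min(g,y)$ for any $y>0$. We may thus replace $a$ by $-(g-y)_+$ with $y$ large. For the rest of this section we assume
\begin{equation}\label{normal}
\sup_{t\ge0}\|T(t)\|<\infty,\quad a=-g,\quad g\in\cG_p\text{ has compact support},\quad \|g\|_1\le\tfrac14.
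\end{equation}

Let $h(y)$ be the length of the interval $\{g>y\}$. Then $g=\int_0^\infty\one_{(0,h(y))}\,dy$, and
\[
\Psi(\la):=\la\hat g(\la)=\int_0^\infty\big(1-e^{-\la h(y)}\big)\,dy .
\]
Since $he^{-sh}\le(1-e^{-sh})/s$, we have $|\Psi'(\la)|\le\hat g(\re\la)$. Hence every $g\in\cG_1$ satisfies
\begin{equation}\label{gprime}
|\hat g(\la)|\le\hat g(\re\la),\qquad|\la\hat g'(\la)|\le2\hat g(\re\la),\qquad\re\la>0.
\end{equation}
For $0\le\ep\le\frac14$ we replace $F$ by its tangent at $\ep$, and set
\[
\Phi_\ep=c\la+d\Psi,\qquad c=F(\ep)-\ep F'(\ep),\qquad d=F'(\ep).
\]
Then $\frac89\le c\le1$, $\beta\le d\le\frac{16}9$ and $(1-c)+(d-\beta)\lesssim\ep$. Taylor's formula in the algebra $\cM_0$ gives
\begin{equation}\label{taylor}
\Theta_\ep:=\Phi-\Phi_\ep=m_\ep\,\frac{(\Psi-\ep\la)^2}{\la},\qquad\|m_\ep\|_{\cM_0}\le\tfrac12F''(\tfrac14).
\end{equation}

\begin{lem}\label{lem-symbol}
For $\re\la>0$ and $z\in\{\Phi(\la),\Phi_\ep(\la)\}$ we have $\re z\ge\frac13\re\la$ and $\frac13|\la|\le|z|\le2|\la|$. Moreover $\Phi'$ is bounded.
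\end{lem}
\begin{proof}
The bounds on $|z|$ follow from $|\hat g|\le\frac14$, the bound on $\Phi'$ from \eqref{gprime}, and the bound on $\re\Phi_\ep$ from $\re\Psi\ge0$. For $\beta=1$,
\[
\frac1{\Phi(\la)}=\frac{1-\|g\|_1}{\la}+\int_0^\infty\frac{\la h(y)-1+e^{-\la h(y)}}{\la^2}\,dy .
\]
The integrand is bounded in $\la$, and its real part at $\la=i\xi$ is $(1-\cos h\xi)/\xi^2\ge0$. So its real part is nonnegative on the half-plane, and $\re\Phi=|\Phi|^2\re(1/\Phi)\ge\frac{16}{25}\cdot\frac34\re\la$. For $\beta=\frac12$, the symbol is the geometric mean of $\la$ and the previous symbol, and we use $\re(\sqrt{z_1}\sqrt{z_2})\ge\sqrt{\re z_1\re z_2}$.
\end{proof}

The symbols $\Phi_\ep$ are Bernstein functions, and we realize all of them on one probability space. Let $\mathcal N$ be a Poisson random measure on $(0,\infty)^2$ with Lebesgue intensity, and put
\[
Z_\tau=\int_{(0,\tau]\times(0,\infty)}h(y)\,\mathcal N(ds,dy),\qquad
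\sigma_\ep(t)=\inf\{\tau\ge0:\ c\tau+Z_{d\tau}>t\}.
\]
The process $Z$ is nondecreasing and $\mathbb Ee^{-\la Z_\tau}=e^{-\tau\Psi(\la)}$. The function $\sigma_\ep$ is continuous. Part (i) below is the classical subordination formula, cf.\ \cite[Section 4]{Pr93}.

\begin{lem}\label{lem-poisson}
\begin{itemize}
\item[{\rm(i)}] The family $R_\ep(t)x=\mathbb E\,T(\sigma_\ep(t))x$ is strongly continuous and bounded uniformly in $t$ and $\ep$. Its Laplace transform is $H_\ep=\la^{-1}\Phi_\ep R(\Phi_\ep,A)$.
\item[{\rm(ii)}] We have $\sigma_0(t)\le t$ and $|\sigma_\ep(t)-\sigma_0(t)|\lesssim\ep\,\sigma_0(t)$, with a deterministic constant.
\item[{\rm(iii)}] For real $w\in L^1\cap L^2(\R_+)$ let $\Psi_w(\la)=\int_0^\infty w(y)(1-e^{-\la h(y)})\,dy$. Then
\[
\|\Psi_we^{-\tau\Psi}\|_{\cM_0}\le\min\big(2\|w\|_1,\ \tau^{-1/2}\|w\|_2\big),\qquad\tau>0.
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) For $\la>0$ we have $\int_0^\infty e^{-\la t}\,\mathbb P(\sigma_\ep(t)>\tau)\,dt=\la^{-1}e^{-\tau\Phi_\ep(\la)}$. So the measure $\int_0^\infty e^{-\la t}\,\mathbb P(\sigma_\ep(t)\in d\tau)\,dt$ has density $\la^{-1}\Phi_\ep e^{-\tau\Phi_\ep}$. Integrate $T(\tau)x$ against it.

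(ii) Put $S(\tau)=\tau+Z_{\beta\tau}\geq\tau$. Then $S(c\tau)\le c\tau+Z_{d\tau}\le S(d\tau/\beta)$, so $\beta\sigma_0/d\le\sigma_\ep\le\sigma_0/c$.

(iii) The first bound holds because $e^{-\tau\Psi}$ is the transform of a probability measure. Let
\[
W=\int_{(0,\tau]\times(0,\infty)}w(y)\,\mathcal N(ds,dy)-\tau\int_0^\infty w(y)\,dy.
\]
Then $\mathbb EW^2=\tau\|w\|_2^2$, and the Mecke formula \cite[Theorem 4.1]{LP} gives $\mathbb E[We^{-\la Z_\tau}]=-\tau\Psi_we^{-\tau\Psi}$. The left side is the transform of a measure of total variation at most $\mathbb E|W|\le\tau^{1/2}\|w\|_2$.
\end{proof}

\begin{prop}\label{prop-1}
If $p\ge3/2$, then \eqref{goal} holds.
\end{prop}
\begin{proof}
Write $\Psi^2$ as a double integral and use its symmetry. This gives
\[
\frac{\Psi^2}{\la}=2\int_0^\infty\Psi_{\one_{(0,y)}}\,\frac{1-e^{-\la h(y)}}{\la}\,dy .
\]
The last fraction has norm $h(y)$ in $\cM_0$. By Lemma \ref{lem-poisson}(iii),
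\[
\Big\|\frac{\Psi^2}\la e^{-\tau\Psi}\Big\|_{\cM_0}\le\frac2{\sqrt\tau}\int_0^\infty\sqrt y\,h(y)\,dy=\frac4{3\sqrt\tau}\int_0^\infty g(t)^{3/2}\,dt ,
\]
which is finite by \eqref{normal}. As $\Phi_0=\la+\beta\Psi$, formula \eqref{taylor} yields $\|\Theta_0e^{-\tau\Phi_0}\|_{\cM_\omega}\lesssim\tau^{-1/2}e^{-\omega\tau}$. Consider
\[
G:=\Theta_0R(\Phi_0,A)=\int_0^\infty\Theta_0e^{-\tau\Phi_0}\,T(\tau)\,d\tau .
\]
Both $\sup_{\re\la>\omega}\|G(\la)\|$ and the norm of multiplication by $G$ on $\cE_\omega$ are $\lesssim\omega^{-1/2}$. Also $R(\Phi_0,A)=(1+\beta\hat g)^{-1}H_0\in\cE_0$. So $R(\Phi,A)=\sum_{n\ge0}(-G)^nR(\Phi_0,A)$ belongs to $\cE_\omega$ for large $\omega$.
\end{proof}

\begin{prop}\label{prop-3}
If $X$ is a Hilbert space, then \eqref{goal} holds.
\end{prop}
\begin{proof}
Let $G=R(\Phi,A)$, let $x,y$ be unit vectors and let $s>0$. By Plancherel's theorem, $R(s/3+\cdot,A)x$ has $H^2$ norm $\lesssim s^{-1/2}$. By Lemma \ref{lem-symbol}, we can apply (F6) to $\la\mapsto\Phi(s+\la)-s/3$. Since $G(\la)^*=R(\Phi(\bar\la),A^*)$, we get
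\[
\int_\R\big(\|G(s+i\xi)x\|^2+\|G(s+i\xi)^*y\|^2\big)\,d\xi\lesssim\frac1s .
\]
By the Paley--Wiener theorem, $\langle Gx,y\rangle=\hat v$ with $e^{-st}v\in L^2$ for all $s>0$. The transform of $tv(t)$ is $\Phi'\langle Gx,G^*y\rangle$, whose $L^1$ norm on $\re\la=s$ is $\lesssim1/s$. Thus $tv(t)$ is continuous and $|tv(t)|\lesssim e^{st}/s$. The choice $s=1/t$ gives $|v(t)|\lesssim1$, so $G\in\cE_0$.
\end{proof}

It remains to treat (H2), so let $p>1$. The next two lemmas hold in every Banach space. We work on the line $\la=1+i\xi$. For a compact set $I\subset\R$ and a function $G$ on this line, put
\[
\|G\|_I=\inf\Big\{\|k\|_{L^1(\R,\cL(X))}:\ \int_\R e^{-i\xi t}k(t)\,dt=G(1+i\xi)\text{ for }\xi\in I\Big\},
\]
and similarly for scalar functions. This is the norm of a quotient of a convolution algebra. So it is complete, it is submultiplicative, and it dominates the supremum on $I$. Multiplication by the Fourier transform of a finite measure on $\R$ has norm at most the total variation of that measure. Using a dilated cutoff, we also have $\|m\|_I\lesssim\|m\|_{\cM_1}$, uniformly in $I$.

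By H\"older's inequality, for $\La\ge1$,
\begin{equation}\label{holder}
\int_0^\infty\min(1,\La h(y))\,dy=\La\int_0^{1/\La}g(t)\,dt\lesssim\La^{1/p}.
\end{equation}
In particular $\ep(\La):=\int_{\{h\le1/\La\}}h(y)\,dy\lesssim\La^{1/p-1}$.

\begin{lem}\label{lem-local}
Let $1\le\La'\le\La$, $I=\{\La'\le|\xi|\le\La\}$ and $\ep=\ep(\La)$. Then
\[
\|\Theta_\ep R(\Phi_\ep,A)\|_I+\|\Theta_\ep/\Phi_\ep\|_I\lesssim\frac{\La^{1/p}\log(2\La)}{\La'} .
\]
\end{lem}
\begin{proof}
For $|z|<2\pi$ we can write $1-e^{-z}-z=(1-e^{-z})\sum_{j\ge1}b_jz^j$. Hence, for $|\xi|\le\La$,
\[
\Psi-\ep\la=\Psi_{w_0}+\sum_{j\ge1}b_j(\la/\La)^j\,\Psi_{w_j},
\]
where $w_0=\one_{\{h>1/\La\}}$ and $w_j=(\La h)^j\one_{\{h\le1/\La\}}$. By \eqref{holder}, $\|w_j\|_2^2\le\|w_j\|_1\lesssim\La^{1/p}$ uniformly in $j$. On $[-\La,\La]$ the function $\xi/\La$ agrees with a $4\La$-periodic triangular wave whose Fourier coefficients have absolute sum $1$. So multiplication by $\la/\La$ has norm at most $2$ for $\|\cdot\|_I$. Since $\sum|b_j|2^j<\infty$, Lemma \ref{lem-poisson}(iii) gives
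\[
\|(\Psi-\ep\la)e^{-\tau\Psi}\|_I\lesssim\min\big(\La^{1/p},\ \La^{1/(2p)}\tau^{-1/2}\big).
\]
Next, $\|1/\la\|_I\lesssim1/\La'$. To see this, cut off $1/(1+i\xi)$ smoothly on $|\xi|\le\La'$, and use the inequality $\|\mathcal F^{-1}m\|_1^2\lesssim\|m\|_2\|m'\|_2$. By \eqref{taylor},
\[
\Theta_\ep e^{-\tau\Phi_\ep}=m_\ep\, e^{-c\tau\la}\,\la^{-1}\big[(\Psi-\ep\la)e^{-d\tau\Psi/2}\big]^2,
\]
and therefore
\begin{align*}
\int_0^\infty\|\Theta_\ep e^{-\tau\Phi_\ep}\|_I\,d\tau
&\lesssim\frac1{\La'}\int_0^\infty e^{-\tau/2}\min\big(\La^{2/p},\La^{1/p}/\tau\big)\,d\tau\\
&\lesssim\frac{\La^{1/p}\log(2\La)}{\La'} .
\end{align*}
Finally, $\|\int u_\tau T(\tau)\,d\tau\|_I\lesssim\int\|u_\tau\|_I\,d\tau$ for every Bochner integrable function $\tau\mapsto u_\tau$ with values in the scalar algebra. This is clear for simple functions and follows in general by density. We apply it to the continuous function $u_\tau=\Theta_\ep e^{-\tau\Phi_\ep}$, once with $T$ and once with the constant semigroup.
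\end{proof}

Fix $\varrho>1$ with $\varrho^3<p$ and an integer $\nu>\varrho/(\varrho-1)$. Fix a polynomial $\varpi$ such that $z^\nu$ divides $\varpi(z)$ and $(1-z)^\nu$ divides $1-\varpi(z)$. Put
\[
\La_n=2^{\varrho^n},\qquad J_n=\La_nR(\La_n,A),\qquad P_n=\varpi(J_n),\qquad Q_n=P_n-P_{n-1}.
\]
Then $\La_{n+1}=\La_n^\varrho$, and every negative power of $\La_n$ is summable. Moreover $P_n\to I$ strongly, and $\|A^jP_n\|\lesssim\La_n^j$ for $0\le j\le\nu$.

Let $\re\la\ge\frac12$ and let $z$ be as in Lemma \ref{lem-symbol}, so that $\|R(z,A)\|\lesssim1$. On $D(A^\nu)$ we have $zR(z,A)-I=\sum_{j=1}^{\nu-1}z^{-j}A^j+z^{1-\nu}R(z,A)A^\nu$. Hence
\begin{equation}\label{high}
\Big\|\Big(\frac z\la R(z,A)-\frac1\la\Big)P_n\Big\|\lesssim\frac{\La_n}{|\la|^2}+\frac{\La_n^\nu}{|\la|^\nu},\qquad|\la|\ge\La_n .
\end{equation}
We also have $R(z,A)(I-J_n)=(I-zR(z,A))R(\La_n,A)$. Using this $\nu$ times gives
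\begin{equation}\label{low}
\|R(z,A)(I-P_n)\|\lesssim\frac1{\La_n}+\frac{|\la|^\nu}{\La_n^\nu},\qquad|\la|\le2\La_n .
\end{equation}
By \eqref{high}, $HP_n$ is the Laplace transform of a continuous function $U_n(t)=O(e^{t/2})$. Put $\ep_n=\ep(2\La_{n+1})$.

\begin{lem}\label{lem-param}
For every sufficiently large $n_0$,
\[
\Big\|U_N(t)-\sum_{n_0<n\le N}R_{\ep_n}(t)Q_n\Big\|\lesssim e^t,\qquad t>0,\quad N>n_0 .
\]
\end{lem}
\begin{proof}
By Fourier inversion, $U_n(t)-U_{n-1}(t)-R_{\ep_n}(t)Q_n=e^tV_n(t)$, where
\[
V_n(t)=\frac1{2\pi}\int_\R e^{i\xi t}(H-H_{\ep_n})(1+i\xi)\,Q_n\,d\xi .
\]
We show that $\sup_t\|V_n(t)\|$ is summable in $n$. Take a smooth $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$, and let $\chi_n(\xi)=\chi(\xi/\La_{n+1})-\chi(2\xi/\La_{n-2})$. This function is supported in $I_n=\{\La_{n-2}/2\le|\xi|\le2\La_{n+1}\}$, and $\|\mathcal F^{-1}\chi_n\|_1\lesssim1$.

For $I_n$, the bound of Lemma \ref{lem-local} is $\lesssim\eta_n:=\La_{n-2}^{\varrho^3/p-1}\log\La_n$, which is summable. We have
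\[
H=(1+\Theta_{\ep_n}/\Phi_{\ep_n})\big(I+\Theta_{\ep_n}R(\Phi_{\ep_n},A)\big)^{-1}H_{\ep_n}.
\]
For large $n$, a Neumann series thus gives $H-H_{\ep_n}=G_nH_{\ep_n}$ on $I_n$, with $\|G_n\|_{I_n}\lesssim\eta_n$. So the part of $V_n$ cut out by $\chi_n$ is the convolution of a kernel of $L^1$ norm $\lesssim\eta_n$ with the bounded function $\one_{t>0}\,e^{-t}R_{\ep_n}(t)Q_n$. It is therefore $\lesssim\eta_n$.

In the remaining part we have $|\xi|\le\La_{n-2}$ or $|\xi|\ge\La_{n+1}$. We integrate \eqref{low} and \eqref{high} over these two sets, respectively. This gives the bound
\[
\La_{n-2}^{1-\varrho}+\La_{n-2}^{1-\nu(\varrho-1)}+\La_n^{1-\varrho}+\La_n^{\varrho-\nu(\varrho-1)}
\]
up to a constant, and all four exponents are negative.
\end{proof}

We have $P_n=\int_0^\infty\La_n\kappa(\La_n\tau)T(\tau)\,d\tau$, where $\kappa$ is a polynomial times $e^{-\tau}$ for $\tau>0$ and vanishes for $\tau\le0$. Here $\int\kappa=1$, and $\kappa\in W^{1,1}(\R)$ because $\nu\ge2$. Thus
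\[
Q_n=\int_0^\infty k_n(\tau)T(\tau)\,d\tau,\qquad k_n(\tau)=\La_n\kappa(\La_n\tau)-\La_{n-1}\kappa(\La_{n-1}\tau).
\]
The UMD property is used only in the next lemma.

\begin{lem}\label{lem-shift}
Let $X$ be UMD and $\gamma>0$. For all finite sets $S\subset\{1,2,\dots\}$ and all real $s_n$ with $|s_n|\le\La_n^{-\gamma}$, convolution with $\sum_{n\in S}k_n(\cdot-s_n)$ is bounded on $L^2(\R,X)$, uniformly in $S$ and $(s_n)$.
\end{lem}
\begin{proof}
Let $\cQ_n$ be convolution with $k_n$. The function $e(\xi)=\varpi(1/(1+i\xi))$ is the Fourier transform of $\kappa$, and $|\xi e'(\xi)|\lesssim\min(|\xi|,|\xi|^{-1})$. Since $(\La_n)$ is lacunary, (F1) gives
\begin{equation}\label{mikhlin}
\Big\|\sum_{n\in S}\cQ_n\Big\|\lesssim1 .
\end{equation}
Fix an integer $m\ge2$ with $\varrho^{-m}<\gamma$. Let $\ell_n$ be the power of $2$ with $\ell_n\le1/\La_n<2\ell_n$. Let $\mathcal F_n$ be generated by the cells $[j\ell_n,(j+1)\ell_n)$, $j\in\Z$, and let $\mathsf E_n$ be the operator of averaging over them.

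We may assume that $S$ lies in one residue class modulo $m+1$. Since $\|k_n\|_1\lesssim1$, we may discard a bounded number of indices and assume that all $n\in S$ are large. Since $\ell_{n+1}\|k_n'\|_1\lesssim\La_n/\La_{n+1}$ is summable, we may round $s_n$ towards $0$ and assume that $s_n\in\ell_{n+1}\Z$.

Poincar\'e's inequality gives $\|(I-\mathsf E_{n+1})\cQ_n\|\lesssim\La_n/\La_{n+1}$. The kernel $k_n$ has a primitive of $L^1$ norm $\lesssim1/\La_{n-1}$. So the scalar integral kernel of $\mathsf E_{n-m}\cQ_n$ has absolute row integrals $\lesssim\La_{n-m}/\La_{n-1}$ and absolute column integrals $\lesssim1$. By Schur's test, $\|\mathsf E_{n-m}\cQ_n\|\lesssim(\La_{n-m}/\La_{n-1})^{1/2}$. For $v\in L^2(\R,X)$ and $d_n=(\mathsf E_{n+1}-\mathsf E_{n-m})\cQ_nv$, it follows that
\begin{equation}\label{mart}
\sum_{n\in S}\|d_n-\cQ_nv\|_2\lesssim\|v\|_2 .
\end{equation}
Put $d_n=0$ for the other $n$ in the residue class. The $d_n$ are then martingale differences for the filtration $(\mathcal F_{n+1})$, in which $\mathcal F_{n-m}$ precedes $\mathcal F_{n+1}$.

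Let $W_n$ be the isometry that translates by $s_n$ cyclically inside each cell of $\mathcal F_{n-m}$. It permutes the cells of $\mathcal F_{n+1}$. So $W_nd_n$ is $\mathcal F_{n+1}$-measurable and has the same conditional distribution as $d_n$ given $\mathcal F_{n-m}$. We apply (F2) on each cell of the coarsest partition involved. With \eqref{mikhlin} and \eqref{mart}, this yields
\[
\Big\|\sum_{n\in S}W_n\cQ_n\Big\|\lesssim1 .
\]
Now conjugate this operator by translations, and average over a common period of the partitions. The bound persists, and $\cQ_n$ is unchanged. The average of $W_n$ is a convex combination of two translations, in which the translation by $s_n$ has weight $1-|s_n|/\ell_{n-m}$. Since $|s_n|/\ell_{n-m}\le2\La_n^{\varrho^{-m}-\gamma}$ is summable, the lemma follows.
\end{proof}

\begin{prop}\label{prop-2}
If $p>1$ and $X$ is UMD, then \eqref{goal} holds.
\end{prop}
\begin{proof}
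Let $\delta=1-1/p$, so that $\ep_n=o(\La_n^{-\delta})$. Fix $t>0$ and a realization of $Z$, and write $\sigma=\sigma_0(t)$, $\tau_n=\sigma_{\ep_n}(t)$. By Lemma \ref{lem-poisson}(ii), we can choose $n_0$, independently of $t$ and of the realization, such that
\[
|\tau_n-\sigma|\le\La_n^{-\delta}\sigma\le\sigma/2,\qquad n>n_0 .
\]
We claim that
\begin{equation}\label{path}
\Big\|\sum_{n_0<n\le N}T(\tau_n)Q_n\Big\|\lesssim1+\sigma .
\end{equation}

Consider first the indices with $\La_n\sigma\le1$. For them $\|(T(\tau_n)-I)Q_n\|\lesssim\La_n\sigma$, and the sum of the $Q_n$ telescopes. So their contribution is $\lesssim1$.

Next, there is at most one index with $\La_{n-1}\sigma\le1<\La_n\sigma$, and there are $\lesssim1+\sigma$ indices with $\La_n^{\delta/2}<\sigma$. Each of them contributes $\lesssim1$.

Let $S$ be the set of remaining indices, and $k=\sum_{n\in S}k_n(\cdot-\tau_n)$. For $n\in S$ we have $|\tau_n-\sigma|\le\La_n^{-\delta/2}$. By Lemma \ref{lem-shift}, convolution with $k$ has norm $\lesssim1$ on $L^2(\R,X)$. Moreover $k$ is supported in $[\sigma/2,\infty)$, and
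\[
\int_{3\sigma}^\infty|k|\lesssim\sum_{n\in S}(\La_{n-1}\sigma)^{-1}\lesssim1 .
\]
Given $x\in X$, let $v(s)=T(-s)x$ for $-3\sigma<s<0$ and $v(s)=0$ otherwise. For $0<s<\sigma/2$,
\begin{align*}
\Big\|\sum_{n\in S}T(\tau_n)Q_nx\Big\|&=\Big\|T(s)\int k(\tau)T(\tau-s)x\,d\tau\Big\|\\
&\lesssim\|(k*v)(s)\|+\|x\| .
\end{align*}
We take the quadratic mean over $s\in(0,\sigma/2)$ and use $\|v\|_2\lesssim\sigma^{1/2}\|x\|$. This proves \eqref{path}.

Taking expectations gives $\|\sum_{n_0<n\le N}R_{\ep_n}(t)Q_n\|\lesssim1+t$. By Lemma \ref{lem-param}, $\|HP_N\|_{\cE_1}\lesssim1$. Since $P_N\to I$ strongly, $H\in\cE_1$.
\end{proof}

Propositions \ref{prop-1}, \ref{prop-3} and \ref{prop-2} prove Theorem \ref{thm-res}.

\begin{remark}
Under \eqref{normal}, with $p>1$ and $X$ arbitrary, Lemma \ref{lem-param} still gives $\|U_N(t)\|\lesssim Ne^t$. So, for data cut off at frequency $\La_N$, the solution operator grows at most like $\log\log\La_N$. By Theorem \ref{thm-main} below, it need not stay bounded when $p<3/2$.
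\end{remark}

\section{Well-posedness of the equation with state delay}\label{sec:4}

Let $|\mu|$ be the variation measure of $\mu$. For continuous $x$ on $[-r,\infty)$ we have
\begin{equation}\label{delay}
\|Lx_t\|\le\int_{-r}^0\|x(t+\theta)\|\,d|\mu|(\theta).
\end{equation}
By Minkowski's inequality, the map $x\mapsto(t\mapsto Lx_t)$ extends to a bounded operator from $L^p([-r,t_0],X)$ to $L^p([0,t_0],X)$, and \eqref{delay} remains true for almost every $t$. We keep the notation $Lx_t$ for this extension, which plays the role of the Yosida extension in \cite{EHB}.

\begin{defi}\label{def-wp}
Let $(x^0,f,\varphi)\in\cX$. A mild solution of \eqref{problem} is a function $x$, equal to $\varphi$ on $[-r,0)$ and continuous on $\R_+$, such that $v(t)=A\int_0^tx(s)\,ds$ exists, is continuous, and satisfies
\begin{equation}\label{mild}
x(t)=x^0+v(t)+(a*v)(t)+\int_0^t\big(Lx_s+f(s)\big)\,ds,\qquad t\ge0.
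\end{equation}
We call \eqref{problem} well-posed if all data in $\cX$ have a unique mild solution, and there is a $C_0$-semigroup $(\mathfrak T(t))_{t\ge0}$ on $\cX$ such that the first and third components of $\mathfrak T(t)(x^0,f,\varphi)$ are $x(t)$ and $x_t$.
\end{defi}

As in Miller's approach \cite{Mil}, the second component will be the forcing term of the equation restarted at time $t$.

\begin{theorem}\label{thm-wp}
Assume that $(X,p)$ satisfies {\rm(H)} and that $a$ is of the form \eqref{kernel}. Then \eqref{problem} is well-posed for every generator $A$ and every Stieltjes operator $L$. With the resolvent family $R$ of Theorem \ref{thm-res}{\rm(i)}, the solution satisfies
\begin{equation}\label{voc}
x(t)=R(t)x^0+\int_0^tR(t-s)\big(Lx_s+f(s)\big)\,ds,\qquad t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
The map $v\mapsto v+a*v$ has an inverse of the same form, with a locally integrable scalar kernel, and $A$ is closed. So \eqref{mild} is equivalent to $x=x^0+A(b*x)+1*(Lx_\cdot+f)$ with $b=1+1*a$. By \eqref{voc0}, it is equivalent to \eqref{voc}.

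By \eqref{delay}, the right side of \eqref{voc} is a contraction on $C([0,t_0],X)$ for the norm $\sup e^{-\omega t}\|x(t)\|$, if $\omega$ is large. This gives existence and uniqueness. Together with \eqref{mild}, it also gives
\begin{equation}\label{apriori}
\sup_{[0,t_0]}\big(\|x\|+\|v\|\big)\le C(t_0)\big(\|x^0\|+\|f\|_{L^p(0,t_0)}+\|\varphi\|_p\big).
\end{equation}

Fix $t>0$ and put $v^t(s)=v(t+s)-v(t)$. Then
\[
(a*v)(t+s)=(a*v^t)(s)+\int_0^ta(t+s-\tau)v(\tau)\,d\tau+v(t)\int_0^sa(\tau)\,d\tau .
\]
The sum of the last two terms is continuous in $s\ge0$ and equals $(a*v)(t)$ at $s=0$. Since $a$ is locally of bounded variation on $(0,\infty)$, this sum is locally absolutely continuous for $s>0$, with derivative
\[
\Xi_t(s)=a(s)v(t)+\int_{(s,s+t]}v(t+s-\tau)\,da(\tau).
\]
The variation of $a$ on $(s,s+t]$ is at most $g(s)+\int_s^{s+t}|a_0'|$. Hence
\begin{equation}\label{Xi}
\|\Xi_t\|_p\le\big(2\|g\|_p+\|a_0\|_p+t\|a_0'\|_p\big)\sup_{[0,t]}\|v\| .
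\end{equation}
Put $f^t=f(t+\cdot)+\Xi_t$. Subtracting \eqref{mild} at the times $t+s$ and $t$, we see that $x(t+\cdot)$ is the mild solution with data
\[
\mathfrak T(t)(x^0,f,\varphi):=(x(t),f^t,x_t).
\]
By \eqref{mild}, a mild solution determines its data, the forcing term included. The semigroup law follows. The operators $\mathfrak T(t)$ are bounded by \eqref{apriori} and \eqref{Xi}. They are strongly continuous at $0$ because $v(0)=0$ and translations are continuous in $L^p$.
\end{proof}

\begin{remark}
Let $x^0\in D(A)$, and let $f$ and $\varphi$ be of class $W^{1,p}$ with $\varphi(0)=x^0$. Then \eqref{voc} and \eqref{mild} give $x(t)=x^0+t(Ax^0+L\varphi+f(0))+o(t)$ and $v(t)=tAx^0+o(t)$. By \eqref{Xi}, $\Xi_t/t\to a(\cdot)Ax^0$ in $L^p$. So the generator of $\mathfrak T$ extends the operator
\[
(x^0,f,\varphi)\mapsto\big(Ax^0+f(0)+L\varphi,\ a(\cdot)Ax^0+f',\ \varphi'\big)
\]
of \cite{EHB}. In the setting of that paper, the two semigroups therefore coincide.
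\end{remark}

\section{Optimality of the three conditions}\label{sec:5}

In this section $E\ne\{0\}$ is a complex Banach space, $1\le q<\infty$, and $\partial$ is the generator of the translation group on $X=L^q(\R,E)$. Its square generates the d'Alembert cosine function. The cone $\cG_p$ is a complete metric space for the $L^p$ distance.

\begin{theorem}\label{thm-main}
Let $X=L^q(\R,E)$ and $1\le p<\infty$, and consider kernels $a=-g$. The following assertions are equivalent.
\begin{itemize}
\item[{\rm(a)}] $(X,p)$ satisfies {\rm(H)}.
\item[{\rm(b)}] Problem \eqref{problem} is well-posed for all $g\in\cG_p$, all generators $A$ on $X$ and all Stieltjes operators $L$.
\item[{\rm(c)}] Problem \eqref{problem} with $A=\partial$ and $L=0$ is well-posed for all $g$ in a nonmeagre subset of $\cG_p$.
\item[{\rm(d)}] Problem \eqref{second} has a resolvent family for all $g\in\cG_p$ and all cosine generators $\mathbb A$ on $X$.
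\item[{\rm(e)}] Problem \eqref{second} with $\mathbb A=\partial^2$ has a resolvent family for all $g$ in a nonmeagre subset of $\cG_p$.
\end{itemize}
\end{theorem}

We keep the notation $\beta$, $F$ and $\Phi=\la F(\hat g)$, but we drop the normalization \eqref{normal}. Let $b$ be the real continuous function with $\hat b=1/\Phi$, and put
\[
s_g(t,\eta)=\sum_{j\ge0}(1*b^{*j})(t)\,(i\eta)^j,\qquad\eta\in\R ,
\]
where the term $j=0$ is $1$. This function solves $s=1+i\eta\,b*s$, and its Laplace transform is $F(\hat g)/(\Phi-i\eta)$. We first compute its limit along sequences of kernels and frequencies.

\begin{lem}\label{lem-limit}
Let $g_0\in\cG_1$ be Lipschitz with compact support, and let $\gamma_l\in\cG_1$ with $\|\gamma_l\|_1\to0$ as $l\to\infty$. Let $\xi_l\in2\pi\Z$ with $|\xi_l|\to\infty$, and let $\eta_l,\vartheta\in\R$. Assume that for every $\la$ with $\re\la>0$,
\begin{equation}\label{profile}
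zF(\hat\gamma_l(z))-i\eta_l\longrightarrow\la-i\vartheta,\qquad\text{where }z=\la+i\xi_l .
\end{equation}
Then $s_{g_0+\gamma_l}(1,\eta_l)\to e^{-\beta g_0(0)}e^{i\vartheta}$.
\end{lem}
\begin{proof}
Write $g=g_0+\gamma_l$ and $\Delta_l(\la)=zF(\hat g(z))-i\eta_l$. By the Riemann--Lebesgue lemma, $z\hat g_0(z)\to g_0(0)$. Also $\hat\gamma_l(z)\to0$. Hence $F(\hat g(z))\to1$ and
\[
\Delta_l(\la)\to\la+\zeta,\qquad\zeta=\beta g_0(0)-i\vartheta .
\]
By \eqref{gprime}, there is $\omega_0>0$ such that $|\Delta_l'-1|\le\frac14$ on $\re\la\ge\omega_0$ for large $l$. The sequence $\Delta_l(\omega_0)$ is bounded. So there is $\omega>\omega_0$ such that $|\Delta_l(\la)|\ge|\la|/2$ on $\re\la\ge\omega$. By Vitali's theorem, $\Delta_l'\to1$ there.

The Laplace transform of $te^{-i\xi_lt}s_g(t,\eta_l)$ is
\[
\frac{F(\hat g(z))\,\Delta_l'(\la)}{\Delta_l(\la)^2}-\frac{F'(\hat g(z))\,\hat g'(z)}{\Delta_l(\la)} .
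\]
For fixed $l$ it is holomorphic and $O(|\la|^{-2})$ on $\re\la\ge\omega$, so we may invert it along $\re\la=\omega$. On this line the first term tends to $(\la+\zeta)^{-2}$ in $L^1$, by dominated convergence. The second is $\lesssim|\la|^{-1}|\la+i\xi_l|^{-1}$ by \eqref{gprime}, so it tends to $0$ in $L^1$. Take $t=1$ and use $e^{-i\xi_l}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Theorems \ref{thm-res} and \ref{thm-wp}, (a) implies (b) and (d). By Baire's theorem, these imply (c) and (e), respectively. Now assume (c) and take $\beta=1$, or assume (e) and take $\beta=\frac12$. We must show that $X$ is UMD if $p<3/2$, and that $X$ is isomorphic to a Hilbert space if $p=1$.

\smallskip
\emph{Step 1: a uniform bound.} Let $m_g(\eta)=\re s_g(1,\eta)=\frac12(s_g(1,\eta)+s_g(1,-\eta))$. On $E$-valued Schwartz functions $v$ with compactly supported Fourier transform, the multiplier with this symbol is
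\[
M_gv=\sum_{j\ge0}(1*b^{*2j})(1)\,\partial^{2j}v .
\]
Let $N(g)\in[0,\infty]$ be its norm for $\|\cdot\|_X$. The function $b$ depends continuously on $g\in\cG_p$, uniformly on $[0,1]$, and $\|\partial^jv\|_X$ grows at most geometrically. So $g\mapsto M_gv$ is continuous, and $N$ is lower semicontinuous.

In case (c), the series $\sum_j(1*b^{*j})(t)\partial^jv$ is a mild solution with data $(v,0,0)$. By uniqueness, $s_g(1,\cdot)$ is a bounded multiplier for each $g$ in the given set. By reflection, so is $m_g$. In case (e), $M_gv=R(1)v$ for the resolvent family $R$ of \eqref{second}. In both cases $N$ is finite on a nonmeagre set, so one of the closed sets $\{N\le N_0\}$ has interior points. Lipschitz kernels with compact support are dense in $\cG_p$. Thus $N\le N_0$ on a neighbourhood of such a kernel $g_0$.

\smallskip
\emph{Step 2: passage to the torus.} Let $f(t)=\sum_kf_ke^{ik\cdot t}$ be an $E$-valued trigonometric polynomial on $\T^n$, and let $\eta\in\R^n$, $\eta_0\in\R$. If $N(g)\le N_0$, then
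\begin{equation}\label{deleeuw}
\Big\|\sum_km_g(\eta_0+k\cdot\eta)f_ke^{ik\cdot t}\Big\|_{L^q(\T^n,E)}\le N_0\|f\|_{L^q(\T^n,E)} .
\end{equation}
This is de Leeuw's principle \cite{dL}. To verify it, take a scalar Schwartz function $\chi\ne0$ with compactly supported Fourier transform. Apply $M_g$ to $s\mapsto\epsilon^{1/q}\chi(\epsilon s)e^{i\eta_0s}f(t+s\eta)$, integrate the $q$th power of the norm over $t\in\T^n$, and let $\epsilon\to0$, using that $m_g$ is smooth.

Now let $\gamma_l\in\cG_p\cap\cG_1$ tend to $0$ in $L^p$ and in $L^1$, and let $\eta^{(l)}\in\R^n$. Suppose that for each $k$ with $f_k\ne0$, Lemma \ref{lem-limit} applies with $\eta_l=k\cdot\eta^{(l)}$, with some $\xi_l$, and with $\vartheta=\vartheta(k)$. Adding $\eta_0$ to $\eta_l$ adds $\eta_0$ to $\vartheta$. So the symbols in \eqref{deleeuw}, for $g=g_0+\gamma_l$, tend to $e^{-\beta g_0(0)}\cos(\vartheta(k)+\eta_0)$. Combining $\eta_0=0$ and $\eta_0=-\pi/2$, we obtain
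\begin{equation}\label{key}
\Big\|\sum_ke^{\pm i\vartheta(k)}f_ke^{ik\cdot t}\Big\|_q\le N_1\|f\|_q,\qquad N_1=2N_0e^{\beta g_0(0)} .
\end{equation}
The constant $N_1$ does not depend on $n$, on $f$ or on the sequences.

We use step kernels, and from now on we omit the index $l$:
\[
\gamma=\sum_{j=1}^n\frac{\ep_j}{h_j}\one_{(0,h_j)},\qquad z\hat\gamma(z)=\sum_{j=1}^n\frac{\ep_j}{h_j}\big(1-e^{-h_jz}\big).
\]
Put $\beta_2=F''(0)/2>0$. All limits below are taken as $l\to\infty$, with $n$, $k$ and $\la$ fixed.

\smallskip
\emph{Step 3: martingale transforms.} Let $p<3/2$. This is exactly the condition for the existence of $\varrho>3/2$ with $\varrho(p-1)<p/2$. Given $\alpha_1,\dots,\alpha_n\in\{\pi,2\pi\}$, choose
\[
\Omega_j=2\pi\,2^{\lfloor\varrho^jl\rfloor},\qquad h_j=\frac{2\pi}{\Omega_{j+1}},\qquad\ep_j=\Big(\frac{\alpha_j}{\beta_2\Omega_j}\Big)^{1/2}.
\]
The two inequalities for $\varrho$ give
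\[
\ep_jh_j\Omega_j^2=O\big(\Omega_j^{3/2-\varrho}\big)\to0,\qquad
\ep_j^ph_j^{1-p}=O\big(\Omega_j^{\varrho(p-1)-p/2}\big)\to0 .
\]
In particular $\gamma\to0$ in $L^p$, and clearly also in $L^1$.

Let $k\in\Z^n\setminus\{0\}$, and let $J$ be the largest index with $k_J\ne0$. Put
\[
\xi=\sum_{m=1}^nk_m\Omega_m,\qquad z=\la+i\xi,\qquad z_j=\la+i\sum_{m\le j}k_m\Omega_m .
\]
For $m>j$ we have $h_j\Omega_m\in2\pi\Z$, so $e^{-h_jz}=e^{-h_jz_j}$. Since $|z_j|=O(\Omega_j)$, it follows that
\[
z\hat\gamma(z)=\sum_{j=1}^n\ep_jz_j+o(1).
\]
For $j<J$ we have $\ep_jz_j=O(\Omega_j^{1/2})$. For $j>J$ we have $\ep_jz_j=O(\Omega_J\Omega_j^{-1/2})$. Both are $o(|z|^{1/2})$, while $z_J=z$. Therefore
\[
\beta_2\,z\hat\gamma(z)^2=\beta_2\ep_J^2z+o(1)\longrightarrow ik_J\alpha_J .
\]
From $F(w)=1+\beta w+\beta_2w^2+O(w^3)$ we now obtain
\[
zF(\hat\gamma(z))=\la+ik\cdot\eta+ik_J\alpha_J+o(1),\qquad\eta_m=\Omega_m\Big(1+\beta\sum_{j\ge m}\ep_j\Big).
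\]
So \eqref{key} holds, for all $f$ of mean zero, with $\vartheta(k)=-k_J\alpha_J$.

Let $r_j=\operatorname{sign}\sin t_j$, and consider Paley--Walsh martingale differences $d_j=r_j\,u_j(r_1,\dots,r_{j-1})$ with values in $E$. Every $k$ in the spectrum of $d_j$ has $J=j$ and $k_j$ odd. There $e^{i\vartheta(k)}=\cos\alpha_j$, which is an arbitrary sign. Applying \eqref{key} to Fej\'er means, we get
\[
\Big\|\sum_{j=1}^n\pm d_j\Big\|_q\le N_1\Big\|\sum_{j=1}^nd_j\Big\|_q
\]
for all $n$ and all signs. For $q=1$ this is impossible, because the Haar system is not unconditional in $L^1$. So $q>1$, and $E$ and $X$ are UMD by (F3).

\smallskip
\emph{Step 4: independent translations.} Let $p=1$ and $\alpha_j=2\pi j/n$. Put $\Omega_j=2\pi l^{3^j}$ for $0\le j\le n$, so that $\Omega_{j-1}^2/\Omega_j\to0$. Let $h_j=2\pi/\Omega_j$, and define $\ep_j>0$ by
\[
e_J:=\ep_1+\dots+\ep_J=\Big(\frac{\alpha_J}{\beta_2\Omega_0}\Big)^{1/2},\qquad1\le J\le n .
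\]
Then $\|\gamma\|_1=e_n\to0$. We work on $\T^{n+1}$ with functions $f=\sum_{J=1}^ne^{it_J}f_J(t_0)$. A frequency $k$ of such a function is given by $k_0\in\Z$ and an index $J$. For it we take
\[
\xi=k_0\Omega_0+\Omega_J,\qquad z_0=\la+ik_0\Omega_0,\qquad z=z_0+i\Omega_J .
\]
For $j\le J$ we have $e^{-h_jz}=e^{-h_jz_0}$ and $h_j|z_0|^2\to0$. For $j>J$ we have $h_j|z|^2\to0$. Thus, with $e_J'=e_n-e_J$,
\[
z\hat\gamma(z)=e_J'z+e_Jz_0+o(1).
\]
We expand $F$ at $e_J'$. Since $\Omega_0^2/\Omega_J\to0$ and $e_n^3\Omega_0\to0$,
\begin{align*}
zF(\hat\gamma(z))&=i\Omega_JF(e_J')+z_0\big(F(e_J')+e_JF'(e_J')\big)+o(1)\\
&=i\Omega_JF(e_J')+z_0\big(F(e_n)-\beta_2e_J^2\big)+o(1)\\
&=\la+i\big(\Omega_JF(e_J')+k_0\Omega_0F(e_n)\big)-ik_0\alpha_J+o(1).
\end{align*}
The bracket in the last line is $k\cdot\eta$ for the vector
\[
\eta=\big(\Omega_0F(e_n),\,\Omega_1F(e_1'),\dots,\Omega_nF(e_n')\big).
\]
So \eqref{key} holds with $\vartheta(k)=k_0\alpha_J$. Using both signs and density, we conclude that the $L^q$ norms of
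\[
\sum_Je^{it_J}f_J(t_0)\qquad\text{and}\qquad\sum_Je^{it_J}f_J(t_0+\alpha_J)
\]
agree up to the factor $N_1$, for all $f_J\in L^q(\T,E)$.

The rest is the usual argument on random sums of translates. Take $f_J=\one_{(0,2\pi/n)}y_J$ with $y_J\in E$. The translated functions have disjoint supports, so
\[
N_1^{-1}\Big(\sum_J\|y_J\|^q\Big)^{1/q}\le\Big\|\sum_Je^{it_J}y_J\Big\|_q\le N_1\Big(\sum_J\|y_J\|^q\Big)^{1/q} .
\]
With all $y_J$ equal, Khintchine's inequality forces $q=2$. Steinhaus sums and Rademacher sums have comparable norms, so $E$ has type $2$ and cotype $2$. By (F4), $E$ is isomorphic to a Hilbert space, and so is $X=L^2(\R,E)$.
\end{proof}

\begin{remark}
Let $1\le q<\infty$, $q\ne2$. The set $\{\|g\|_1<1\}$ is open in $\cG_1$. By Theorem \ref{thm-main}, it contains kernels for which the viscoelastic string equation $\ddot x=\partial^2x-g*\partial^2x$ has no resolvent family on $L^q(\R)$. The relaxation function $1-\int_0^tg$ of such a kernel is positive, bounded, nonincreasing and convex. So log-convexity cannot be replaced by convexity in the theorem of Pr\"uss recalled in Section \ref{sec:1}.
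\end{remark}

\section{Systems with singular memory and delays as regular linear systems}\label{sec:6}

Let $U$ and $Y$ be Banach spaces. Let $K,C,D$ be Stieltjes operators defined by functions $\mu^K,\mu^C,\mu^D$ of bounded variation on $[-r,0]$, with values in $\cL(U,X)$, $\cL(X,Y)$ and $\cL(U,Y)$, respectively. As in \cite{EHB}, we assume that $|\mu^D|([-t,0])\to0$ as $t\to0$. Consider
\begin{equation}\label{system}
\begin{cases}
\dot x(t)=Ax(t)+(a*Ax)(t)+Lx_t+Ku_t+f(t),&t\ge0,\\
x(0)=x^0,\quad x_0=\varphi,\quad u_0=\psi,\\
y(t)=Cx_t+Du_t,&t\ge0 .
\end{cases}
\end{equation}
The delay terms are understood as in Section \ref{sec:4}, and mild solutions are defined by adding $Ku_s$ to $f(s)$ in \eqref{mild}. The state space is $\tilde\cX=\cX\times L^p([-r,0],U)$.

We recall the terminology of \cite{Wei} and \cite{Sta}. An $L^p$-well-posed linear system assigns, linearly, a state $w(\cdot)$ and an output $y$ to each initial state $w(0)$ and each input $u\in L^p_{loc}(\R_+,U)$. It is time-invariant, its free evolution is a $C_0$-semigroup, and
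\begin{equation}\label{wp-est}
\|w(t)\|+\|y\|_{L^p(0,t)}\le M(t)\big(\|w(0)\|+\|u\|_{L^p(0,t)}\big),\qquad t>0 .
\end{equation}
It is regular with feedthrough zero if $\frac1t\int_0^ty\to0$ as $t\to0$ whenever $w(0)=0$ and $u$ is constant. Such a system is represented by a generator, an admissible control operator and an admissible observation operator.

\begin{theorem}\label{thm-reg}
Assume that $(X,p)$ satisfies {\rm(H)}, that $a$ is of the form \eqref{kernel}, and that $A$ generates a $C_0$-semigroup on $X$. Then \eqref{system} is an $L^p$-well-posed linear system on $\tilde\cX,U,Y$, with initial state $(x^0,f,\varphi,\psi)$. It is regular with feedthrough zero.
\end{theorem}
\begin{proof}
The proof of Theorem \ref{thm-wp}, with $f+Ku_\cdot$ in place of $f$, gives a unique mild solution
\[
x(t)=R(t)x^0+\int_0^tR(t-s)\big(Lx_s+Ku_s+f(s)\big)\,ds ,
\]
together with the estimates \eqref{apriori} and \eqref{Xi}. With $\Xi_t$ as defined there, put
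\[
w(t)=\big(x(t),\ f(t+\cdot)+\Xi_t,\ x_t,\ u_t\big).
\]
The same computation shows that $x(t+\cdot)$ is the mild solution with initial state $w(t)$ and input $u(t+\cdot)$. Its output is $y(t+\cdot)$. The functions $x$ and $u$ on $[-r,\infty)$ determine the initial state, so the system is time-invariant. For $u=0$ on $\R_+$, we obtain a $C_0$-semigroup as before. Estimate \eqref{wp-est} follows from \eqref{apriori}, \eqref{Xi} and the analogues of \eqref{delay} for $K$, $C$ and $D$.

Finally, let $w(0)=0$ and $u(t)=u^0$ for $t\ge0$. For almost every $t>0$,
\[
\|y(t)\|\le|\mu^C|([-r,0])\sup_{[0,t]}\|x\|+|\mu^D|([-t,0])\,\|u^0\| .
\]
The right side tends to $0$ with $t$, which proves regularity.
\end{proof}

\end{document}
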